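# A short proof of approximate optimality conditions for semi-infinite multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Moustaid and Dali on approximately efficient solutions of semi-infinite multiobjective fractional problems. The hypotheses are theirs: convex numerators and constraints, concave denominators that are positive on the feasible set, nonnegative target levels and, for necessity only, a closedness qualification condition. The only theorem used is the strict separation of a point from a closed convex set. If the multipliers do not exist, a separating hyperplane yields a feasible point that beats every target level. The same argument applies to a conic constraint.

**Keywords:** semi-infinite programming; multiobjective fractional programming; approximate efficiency; affine minorant; strict separation

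## 1. Introduction

In semi-infinite multiobjective fractional programming, several ratios are minimized simultaneously under a possibly infinite family of constraints. Since computed solutions are rarely exact, one wants multiplier rules for points that are efficient up to a tolerance. Moustaid and Dali (2024, Theorem 3.1) obtained such rules for convex-over-concave ratios and convex constraints: a necessary condition under a closedness qualification, and a sufficient condition without it.

Their proof combines the parametric method (Dinkelbach, 1967) with max-function scalarization (Gutiérrez, Jiménez and Novo, 2006). It then imports five results of conjugate analysis. Three describe the epigraph of the conjugate of a sum, of a supremum, and of the indicator of the feasible set. The other two, from Jeyakumar, Lee and Dinh (2003), convert epigraphs into approximate subdifferentials. One could instead apply a Farkas lemma for infinite convex systems to the max-function (Dinh, Goberna, López and Son, 2007; Dinh, Goberna and Volle, 2023, Theorem 4.1). This only moves the work, since the latter theorem is derived from the same three epigraph formulas.

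In this paper we prove the full theorem without any of these five results. We use no biconjugation theorem, minimax theorem or subdifferential calculus either. The set in the qualification condition consists of affine functions, and the multiplier rule follows once it contains the zero function. If it does not, we separate, and a one-line formula turns the separating vector into a point that contradicts efficiency.

The devices are classical. Reading the epigraph of a conjugate as a set of affine minorants, and tilting a possibly vertical hyperplane by adding a nonvertical inequality, both come from Rockafellar (1970, Section 12). Reading a separating vector as a feasible point is familiar from Farkas lemmas; see Goberna and López (1998, Chapter 3) and Dinh, Goberna and Volle (2023, Theorem 4.3; 2025, Lemma 5 and Proposition 9). The simplification comes from applying these devices once, to objectives and constraints together, so that no conjugate or closure has to be computed.

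Section 2 fixes the notation and recalls the separation theorem. Section 3 proves the optimality conditions and gives an example. Section 4 treats a conic constraint.

## 2. Preliminaries

For an index set $T$, let $\mathbb R_+^{(T)}$ be the set of families $\lambda=(\lambda_t)_{t\in T}$ of nonnegative numbers with finitely many nonzero terms. We write $\operatorname{co}D$ for the convex hull of $D$, and $\operatorname{cocone}D$ for the set of finite nonnegative combinations of its elements, including $0$. The indicator $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$, and let $\alpha\ge0$. The epigraph of the conjugate of $f$ and the $\alpha$-subdifferential of $f$ at $\bar x$ are

$$\operatorname{epi}f^*=\{(a,r)\in\mathbb R^n\times\mathbb R:\ \langle a,x\rangle-f(x)\le r\ \text{ for all }x\},$$

$$\partial_\alpha f(\bar x)=\{a\in\mathbb R^n:\ f(\bar x)-\alpha+\langle a,x-\bar x\rangle\le f(x)\ \text{ for all }x\}.$$

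For $\bar x\in C$ and $\eta\ge0$, put $N_\eta(C,\bar x)=\partial_\eta\delta_C(\bar x)$.

Throughout, we identify the pair $(a,r)$ with the affine function $\ell(x)=\langle a,x\rangle-r$, whose *slope* is $a$. This identification is linear. If $\ell\le f$, we call $f(\bar x)-\ell(\bar x)\ge0$ the *gap* of this minorant. The two definitions now read

$$\ell\in\operatorname{epi}f^*\iff \ell\le f, \tag{1}$$

$$a\in\partial_\alpha f(\bar x)\iff f\text{ has an affine minorant with slope }a\text{ and gap }\alpha. \tag{2}$$

**Theorem 2.1** (strict separation; Rockafellar, 1970, Corollary 11.4.2) *If $D\subset\mathbb R^k$ is nonempty, closed and convex, and $w\notin D$, then there is $y\in\mathbb R^k$ with $\langle y,d-w\rangle\le-1$ for all $d\in D$.*

We include the proof of the one standard consequence that we need.

**Lemma 2.1** *A convex lower semicontinuous function $f:\mathbb R^n\to\mathbb R$ is the pointwise supremum of its affine minorants.*

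**Proof** Let $b<f(z)$. Separating $(z,b)$ from the epigraph of $f$ gives $a$ and $s$ such that

$$1+\langle a,x-z\rangle\le s\,(f(x)-b)\quad\text{for all }x.$$

Taking $x=z$ shows that $s>0$. Hence $b+(1+\langle a,\cdot-z\rangle)/s$ is an affine minorant of $f$ that exceeds $b$ at $z$. ∎

## 3. Approximate necessary and sufficient optimality conditions

Consider the problem

$$(P)\qquad \inf_{x\in\mathcal F}\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\right),\qquad \mathcal F=\{x\in C:\ h_t(x)\le0,\ t\in T\}.$$

Here $T$ is arbitrary, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $f_i,-g_i,h_t:\mathbb R^n\to\mathbb R$ are convex and lower semicontinuous, with $f_i\ge0$ and $g_i>0$ on $\mathcal F$.

Fix $\bar x\in\mathcal F$ and $\epsilon\in\mathbb R^m_+$. As in Moustaid and Dali (2024), we assume throughout that the target levels

$$\nu_i:=\frac{f_i(\bar x)}{g_i(\bar x)}-\epsilon_i\qquad(i=1,\dots,m)$$

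are nonnegative. Put

$$\varphi_i:=f_i-\nu_ig_i,\qquad h_\lambda:=\sum_{t\in T}\lambda_th_t,\qquad \gamma_0:=\max_i\epsilon_ig_i(\bar x).$$

Then $\varphi_i(\bar x)=\epsilon_ig_i(\bar x)\le\gamma_0$. On $\mathcal F$, the function $\varphi_i$ has the same sign as $f_i/g_i-\nu_i$, so the usual solution concepts take the following form.

**Definition 3.1** *The point $\bar x$ is $\epsilon$-efficient if no $x\in\mathcal F$ satisfies $\varphi_i(x)\le0$ for all $i$ with at least one inequality strict. It is weakly $\epsilon$-efficient if no $x\in\mathcal F$ satisfies $\varphi_i(x)<0$ for all $i$.*

**Definition 3.2** *Let*

$$\mathcal N:=\operatorname{cocone}\Big(\bigcup_{t\in T}\operatorname{epi}h_t^*\Big)+\operatorname{epi}\delta_C^*,\qquad \mathcal M:=\operatorname{co}\Big(\bigcup_{i=1}^m\big(\operatorname{epi}f_i^*+\nu_i\operatorname{epi}(-g_i)^*\big)\Big)+\mathcal N.$$

*The closedness qualification condition (CQC) holds at $\bar x$ if $\mathcal M$ is closed in $\mathbb R^{n+1}$.*

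By (1), $\mathcal N$ is a convex cone that contains the nonpositive constants. Hence $\mathcal M$ is convex and $\mathcal M+\mathcal N\subset\mathcal M$. By Lemma 2.1, the sets $\operatorname{epi}f_i^*$ and $\operatorname{epi}(-g_i)^*$ are nonempty, and so is $\mathcal M$.

**Lemma 3.1** *Every $\ell\in\mathcal M$ has the form*

$$\ell=\sum_{i=1}^m\rho_i(p_i+\nu_iq_i)+u+c,\qquad p_i\le f_i,\quad q_i\le-g_i,\quad u\le h_\lambda,\quad c\le\delta_C, \tag{3}$$

*where $p_i,q_i,u,c$ are affine, $\rho_i\ge0$, $\sum_i\rho_i=1$ and $\lambda\in\mathbb R_+^{(T)}$. For any function of this form, if $\alpha_i,\beta_i,\theta,\eta$ are the gaps of $p_i,q_i,u,c$, then*

$$\ell\le\sum_{i=1}^m\rho_i\varphi_i\quad\text{on }\mathcal F, \tag{4}$$

$$\ell(\bar x)=\sum_{i=1}^m\rho_i\epsilon_ig_i(\bar x)-\Big[\sum_{i=1}^m\rho_i(\alpha_i+\nu_i\beta_i)+\theta+\eta-h_\lambda(\bar x)\Big]. \tag{5}$$

**Proof** Form (3) follows from (1) by collecting terms with the same index, since the affine minorants of a function form a convex set. Inequality (4) holds because $\nu_i\ge0$ and $u,c\le0$ on $\mathcal F$. Evaluating (3) at $\bar x$ gives (5). ∎

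The next statement is a case of Proposition 3.1 of Moustaid and Dali (2024). Its direct proof is the main step.

**Proposition 3.1** *If (CQC) holds and $\bar x$ is weakly $\epsilon$-efficient, then $0\in\mathcal M$.*

**Proof** Suppose that $0\notin\mathcal M$. After rescaling, Theorem 2.1 gives $y\in\mathbb R^n$ and $s\in\mathbb R$ such that

$$\langle a,y\rangle-sr\le-\gamma_0-1\quad\text{for all }(a,r)\in\mathcal M.$$

Since $r$ can be increased without leaving $\mathcal M$, we have $s\ge0$. By (4) at $\bar x$,

$$\langle a,\bar x\rangle-r\le\gamma_0\quad\text{for all }(a,r)\in\mathcal M.$$

Adding the two inequalities and dividing by $1+s$, we get

$$\ell(z)\le-\frac1{1+s}\quad\text{for all }\ell\in\mathcal M,\qquad\text{where } z:=\frac{\bar x+y}{1+s}. \tag{$*$}$$

The point $z$ is feasible. Otherwise some $v\in\mathcal N$ has $v(z)>0$, by Lemma 2.1 if some $h_t(z)>0$, and by Theorem 2.1 if $z\notin C$. For any $\ell\in\mathcal M$, the function $\ell+kv\in\mathcal M$ would then violate $(*)$ for large $k$.

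For each $i$, the set $\mathcal M$ contains $p+\nu_iq$ for all affine $p\le f_i$ and $q\le-g_i$. Taking the supremum over $p$ and $q$ in $(*)$, we obtain $\varphi_i(z)\le-1/(1+s)<0$ from Lemma 2.1. This contradicts weak $\epsilon$-efficiency. ∎

**Theorem 3.1** (Moustaid and Dali, 2024) *For problem (P), let $\epsilon\in\mathbb R^m_+$ and $\bar x\in\mathcal F$, with $\nu_i\ge0$ for all $i$.*

*i) If (CQC) holds and $\bar x$ is $\epsilon$-efficient, then there are $\rho_i,\alpha_i,\beta_i,\theta,\eta\ge0$ and $\lambda\in\mathbb R_+^{(T)}$ such that*

$$\sum_{i=1}^m\rho_i=1, \tag{6}$$

$$0\in\sum_{i=1}^m\rho_i\partial_{\alpha_i}f_i(\bar x)+\sum_{i=1}^m\rho_i\nu_i\partial_{\beta_i}(-g_i)(\bar x)+\partial_\theta h_\lambda(\bar x)+N_\eta(C,\bar x), \tag{7}$$

$$\sum_{i=1}^m\rho_i(\alpha_i+\nu_i\beta_i)+\theta+\eta-h_\lambda(\bar x)=\sum_{i=1}^m\rho_i\epsilon_ig_i(\bar x). \tag{8}$$

*ii) If some $\rho_i,\alpha_i,\beta_i,\theta,\eta\ge0$ and $\lambda\in\mathbb R_+^{(T)}$ satisfy (6), (7) and*

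$$\sum_{i=1}^m\rho_i(\alpha_i+\nu_i\beta_i)+\theta+\eta-h_\lambda(\bar x)<\sum_{i=1}^m\rho_i\epsilon_ig_i(\bar x), \tag{9}$$

*then $\bar x$ is $\epsilon$-efficient.*

**Proof** i) An $\epsilon$-efficient point is weakly $\epsilon$-efficient, so $0\in\mathcal M$ by Proposition 3.1. Write the zero function in the form (3), which gives (6), and let $\alpha_i,\beta_i,\theta,\eta$ be the gaps. Its slope is zero, which gives (7) by (2). Its value at $\bar x$ is zero, which gives (8) by (5).

ii) By (2), (6) and (7), there is a function $\ell$ of the form (3) with the given gaps and slope zero. Thus $\ell$ is constant, and it is positive by (5) and (9). By (4), $\sum_i\rho_i\varphi_i>0$ on $\mathcal F$. So no feasible point makes every $\varphi_i$ nonpositive. ∎

**Remark 3.1** The original statement of ii) also assumes $\epsilon\ne0$. This is automatic, since the left side of (9) is nonnegative.

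The following example illustrates the proof and shows that neither implication can be reversed.

**Example 3.1** Take $C=\mathbb R$ and $h_t(x)=t-x$ for $t\in[0,1]$, so that $\mathcal F=[1,\infty)$. Let $f_1=x$, $g_1=1$, $f_2=2x$, $g_2=x+1$, $\bar x=3$, $\epsilon_1=2$ and $\epsilon_2\in\{\frac14,\frac12\}$. Then $\varphi_1=x-1$, and

$$\mathcal M=\operatorname{co}\{\varphi_1,\varphi_2\}+\operatorname{cocone}\{1-x,\,-1\}$$

is polyhedral, hence closed. The identity $0=\varphi_1+h_1$ gives (6)–(8) with $\rho=(1,0)$, $\lambda_1=1$, and all other $\lambda_t$ and all gaps equal to zero.

If $\epsilon_2=\frac14$, then $\varphi_1(1)=0$ and $\varphi_2(1)=-\frac12$. So $\bar x$ is not $\epsilon$-efficient, although (6)–(8) hold.

If $\epsilon_2=\frac12$, then $\varphi_2=\varphi_1$ and $\bar x$ is $\epsilon$-efficient. However, (6), (7) and (9) cannot hold together, because they would force $\sum_i\rho_i\varphi_i(1)>0$.

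The proof also identifies exactly what (6)–(8) characterize.

**Corollary 3.1** *Suppose that $\nu_i\ge0$ for all $i$ and that (CQC) holds. Then $\bar x$ is weakly $\epsilon$-efficient for (P) if and only if (6)–(8) hold for some $\rho_i,\alpha_i,\beta_i,\theta,\eta\ge0$ and $\lambda\in\mathbb R_+^{(T)}$.*

**Proof** The proof of i) used only weak $\epsilon$-efficiency. Conversely, with (8) in place of (9), the proof of ii) gives $\sum_i\rho_i\varphi_i\ge0$ on $\mathcal F$. So no feasible point makes every $\varphi_i$ negative. ∎

## 4. Application

The same argument gives the conic version of the theorem (Moustaid and Dali, 2024, Theorem 4.1), with $C$ closed and convex as in Section 3.

Let $K$ be a nonempty closed convex cone in a Hausdorff locally convex space $Y$, and let $K^*$ be the cone of continuous linear functionals that are nonnegative on $K$. Let $h:\mathbb R^n\to Y\cup\{+\infty_Y\}$. For $\lambda\in K^*$, including $\lambda=0$, put $(\lambda h)(x)=\langle\lambda,h(x)\rangle$ if $h(x)\in Y$, and $(\lambda h)(x)=+\infty$ otherwise. Assume that every such $\lambda h$ is convex and lower semicontinuous.

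Let (Q) be problem (P) with the feasible set $\mathcal F=\{x\in C:h(x)\in-K\}$. Define $\mathcal M$ as before, now with

$$\mathcal N:=\bigcup_{\lambda\in K^*}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*.$$

**Theorem 4.1** *Under these assumptions, let $\epsilon\in\mathbb R^m_+$ and $\bar x\in\mathcal F$, with $\nu_i\ge0$ for all $i$. Then Theorem 3.1 holds for (Q), with $K^*$ in place of $\mathbb R_+^{(T)}$, with $\lambda h$ in place of $h_\lambda$, and with (CQC) meaning that the new set $\mathcal M$ is closed.*

**Proof** The map $\lambda\mapsto\lambda h$ is additive and positively homogeneous, so $\mathcal N$ is a convex cone containing $\operatorname{epi}\delta_C^*$. Each $\lambda h$ is finite and nonpositive on $\mathcal F$. Section 3 used only one further property of the constraints: at each infeasible point $z$, some $v\in\mathcal N$ is positive.

For $z\notin C$, this follows from Theorem 2.1 as before. If $h(z)\notin-K$, choose $\lambda\in K^*$ with $(\lambda h)(z)>0$. Any $\lambda$ will do if $h(z)=+\infty_Y$; otherwise, strictly separate $h(z)$ from $-K$ in $Y$. Separating $(z,0)$ from the epigraph of $\lambda h$ gives $a$ and $s$ such that

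$$v(x):=1+\langle a,x-z\rangle\le sr\quad\text{whenever }(\lambda h)(x)\le r.$$

Letting $r\to\infty$ at $x=\bar x$ shows that $s\ge0$. Hence $v\le(s\lambda)h$, so $v\in\mathcal N$, and $v(z)=1$. ∎

## References

Dinh, N., Goberna, M. A., López, M. A. and Son, T. Q. (2007) New Farkas-type constraint qualifications in convex infinite programming. *ESAIM Control Optim. Calc. Var.*, **13**(3): 580–597.

Dinh, N., Goberna, M. A. and Volle, M. (2023) Around a Farkas type lemma. arXiv:2305.18749.

Dinh, N., Goberna, M. A. and Volle, M. (2025) Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria. arXiv:2503.04226.

Dinkelbach, W. (1967) On nonlinear fractional programming. *Management Science*, **13**(7): 492–498.

Goberna, M. A. and López, M. A. (1998) *Linear Semi-Infinite Optimization*. Wiley, Chichester.

Gutiérrez, C., Jiménez, B. and Novo, V. (2006) ε-Pareto optimality conditions for convex multiobjective programming via max function. *Numer. Funct. Anal. Optim.*, **27**(1): 57–70.

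Jeyakumar, V., Lee, G. M. and Dinh, N. (2003) New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. *SIAM J. Optim.*, **14**(2): 534–547.

Moustaid, M. B. and Dali, I. (2024) Approximate optimality conditions for approximate efficiency in semi-infinite multiobjective fractional programming problem. *Control and Cybernetics*, **53**(3): 429–455.

Rockafellar, R. T. (1970) *Convex Analysis*. Princeton University Press, Princeton.
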